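\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\Man}{\mathcal M}
\newcommand{\Hyp}{\mathbb H}
\newcommand{\Ball}{\overline B}
\newcommand{\Exp}{\operatorname{Exp}}
\newcommand{\Log}{\operatorname{Log}}
\newcommand{\grad}{\operatorname{grad}}
\newcommand{\PT}{\mathsf P}
\newcommand{\Fh}[1]{\mathcal F^{\mathrm h}_{p,#1}}
\newcommand{\Fg}{\mathcal F^{\mathrm g}_{p}}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiterX{\inner}[2]{\langle}{\rangle}{#1,#2}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

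\title{Descend or Cut: A Short Proof of the Optimal\\
Higher-Order Rate on Hadamard Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{Han2026} proved that a strongly horospherically ($h$-)convex function
on any Hadamard manifold can be minimized with
$\widetilde O_p(1+Q_p^{2/(3p+1)})$ queries to a $p$-th-order oracle, plus a
doubly logarithmic term in the accuracy, where $Q_p=L_pR^{p-1}/\mu$. We give a
short proof that also removes the hidden logarithmic factors. A trust-region
step of fixed radius either lowers the objective by a fixed amount, or shows
how to lower the squared distance from a second point to the minimizer by a
fixed amount. Counting the two kinds of step gives the rate. The same count
applies to strongly geodesically ($g$-)convex functions, where it halves the
exponent of the curvature factor in Han's upper bound.
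\end{abstract}

\section{Introduction}

For strongly convex functions on Euclidean space with a Lipschitz $p$-th
derivative, the oracle complexity grows like $Q_p^{2/(3p+1)}$ in the condition
parameter \citep{KS2020}. On a Hadamard manifold, the $h$-convex functions of
\citet{CK2025} admit first-order acceleration with no loss from curvature. The
main theorem of \citet[Theorem~3.1]{Han2026} extends this to every order
$p\ge2$.

Han's proof follows the scheme of \citet{MS2013}, in which a proximal parameter
must be matched to the length of the step it produces. It needs an estimate
sequence of Busemann functions, a bisection justified by resolvent estimates,
a growth bound for capped weights, and a drift bound that keeps the queries in
the working ball. We fix the step radius in advance, and none of these is then
needed.

\paragraph{Main Results.}
Theorem~\ref{thm:main} is Han's theorem without the logarithmic factors, and
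with working-ball inflation $3$ for every $p$. Its whole proof is
Section~\ref{sec:main-proof}. Apart from Taylor's formula and Brouwer's
fixed-point theorem, it uses only the convexity of distance functions and the
projection inequality for balls. Sections~\ref{sec:hyp} and~\ref{sec:g} are
supplements that recover Han's other two upper bounds
(Theorems~\ref{thm:hyp} and~\ref{thm:g}), the second with a better dependence
on curvature. Han's lower bounds are separate theorems, which we neither
reprove nor use in any proof.

\paragraph{Relation to prior work.}
Han's is the only earlier proof of the theorem that we know. We keep its Taylor
field and its outer plan of restarts followed by local steps, which comes from
the Euclidean theory \citep{ASS2019,KS2020}. In Euclidean space, the bisection
was removed by \citet{KG2022} and \citet{CHJJS2022}, and steps of fixed radius
were accelerated by \citet{CJJJLST2020}. Trading descent against cuts is the
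principle of bundle and level methods \citep{LNN1995,Lan2015} and is close to
linear coupling \citep{AO2017}. The nearest argument of this type that we know
is the first-order analysis of \citet{MBGM2026}. What we add is
Lemma~\ref{lem:dichotomy}: when the radius equals the coupling weight times the
depth of the cut, the gradient norm cancels, so no parameter has to adapt to
it. Appendix~\ref{app:related} gives further attributions.

\section{Problem formulation and oracle model}

The setting is that of \citet[Section~2]{Han2026}.

\subsection{Hadamard geometry}

Let $\Man$ be a finite-dimensional Hadamard manifold with distance $d$. We
write $\Log_x=\Exp_x^{-1}$, $\gamma_{x,z}(t)=\Exp_x(t\Log_xz)$, and
$\PT_{x\to z}$ for parallel transport along $\gamma_{x,z}$. Convex means convex
along geodesics. Each function $d(\cdot,c)$ is convex, with gradient
$-\Log_uc/d(u,c)$ at $u\ne c$. The nearest-point projection $\Pi_C$ onto a
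nonempty closed convex set $C$, such as a closed ball, satisfies
\begin{equation}\label{eq:proj}
 d(\Pi_Cz,w)^2\le d(z,w)^2-d(z,\Pi_Cz)^2
 \qquad(z\in\Man,\ w\in C);
\end{equation}
see \citet[Theorem~2.1.12]{Bacak2014}.

\subsection{The two optimization classes}

Fix $p\ge2$, $\mu>0$, $L_p\ge0$, $R>0$ and $x_0\in\Man$. Objectives are $C^p$
near a working ball and have a minimizer $x^\star$ on it with
$d(x_0,x^\star)\le R$. Put $c_u=\Exp_u(-\grad f(u)/\mu)$. Smoothness of order
$p$, strong $h$-convexity and strong $g$-convexity on a set mean, respectively,
that for all $u,w$ in the set,
\begin{gather}
 \norm{\nabla^pf(w)-\PT_{u\to w}\nabla^pf(u)}_{\mathrm{op}}\le L_p\,d(u,w),
 \label{eq:smooth}\\
 f(w)\ge f(u)+\tfrac\mu2\bigl(d(w,c_u)^2-d(u,c_u)^2\bigr),
 \label{eq:h}\\
 f(w)\ge f(u)+\inner{\grad f(u)}{\Log_uw}+\tfrac\mu2d(u,w)^2 .
 \label{eq:g}
\end{gather}
The class $\Fh\beta$ requires \eqref{eq:smooth} and \eqref{eq:h} on the working
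ball $\Ball(x^\star,\beta R)$. The class $\Fg$ requires \eqref{eq:g} on the
working ball $\Ball(x_0,2R)$, and \eqref{eq:smooth} on $\Ball(x_0,10R)$. We
work with the two known balls
\[
 K=\Ball(x_0,R)\ni x^\star,
 \qquad
 X=\Ball(x_0,2R)\subseteq\Ball(x^\star,3R).
\]
Write $F=f-f(x^\star)$. In both $\Fh3$ and $\Fg$ we have $\grad f(x^\star)=0$,
so taking $u=x^\star$ in \eqref{eq:h} or \eqref{eq:g} shows that
\begin{equation}\label{eq:growth}
 F(x)\ge\tfrac\mu2d(x,x^\star)^2\qquad(x\in X).
\end{equation}

\subsection{Oracle and complexity conventions}

A method knows $\Man,x_0,\mu,L_p,R$ and any stated curvature bound. A query at
$x$ reveals $f(x)$ and the covariant derivatives of $f$ at $x$ up to order $p$.
Only queries are counted, and computation between them is free. An
$\eps$-solution is a point with $F\le\eps$. We abbreviate
\[
 Q_p=\frac{L_pR^{p-1}}\mu,\qquad\theta=\frac2{3p+1}.
\]
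Constants in $O_p$ depend only on $p$, and constants in $O$ are absolute.

\section{Main results}

\begin{theorem}[$h$-convex upper bound]\label{thm:main}
On every Hadamard manifold, a deterministic method finds an $\eps$-solution of
every $f\in\Fh3$ with
\[
 O_p\bigl(1+Q_p^{2/(3p+1)}\bigr)+O\bigl(\log\log(e^e+\mu R^2/\eps)\bigr)
\]
queries, all of them in $X\subseteq\Ball(x^\star,3R)$.
\end{theorem}

This gives \citet[Theorem~3.1]{Han2026} with $\beta_p=3$ and with $O_p$ in place
of $\widetilde O_p$. The first term now agrees with the lower bound of
\citet[Theorem~3.3]{Han2026} up to a factor depending on $p$. The next two
statements imply Theorems~3.2 and~3.4 of that paper.

\begin{theorem}[Hyperbolic refinement]\label{thm:hyp}
Let $\Man=\Hyp^n_\kappa$ have constant curvature $-\kappa^2<0$, and put
$\overline R=\min\{R,4/\kappa\}$. A deterministic method finds an
$\eps$-solution of every $f\in\Fh3$ with
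\[
 O_p\bigl(1+(L_p\overline R^{\,p-1}/\mu)^{2/(3p+1)}\bigr)
 +O\bigl(\log\log(e^e+\mu\overline R^{\,2}/\eps)\bigr)
 +O\bigl(\log(1+\kappa R)\bigr)
\]
queries, all of them in $\Ball(x^\star,3R)$.
\end{theorem}

\begin{theorem}[$g$-convex upper bound]\label{thm:g}
Let the sectional curvature of $\Man$ lie in $[-\kappa^2,0]$, and put
$\zeta=1+3\kappa R$. A deterministic method finds an $\eps$-solution of every
$f\in\Fg$ with
\[
 O_p\bigl(\zeta^{(p+1)/(3p+1)}Q_p^{2/(3p+1)}+\zeta\log(2+Q_p)
 +\log\log(e^e+\mu R^2/\eps)\bigr)
\]
queries, all of them in $X$.
\end{theorem}

In Han's bound the leading factor is $\xi_D^{2(p+1)/(3p+1)}$, where
$\xi_D=32\kappa R\coth(8\kappa R)-3\asymp\zeta$.

\section{Horospherically convex optimization}

\subsection{\texorpdfstring{$p$}{p}-th-order oracle upper bound}
\label{sec:main-proof}

Let $f\in\Fh3$. A query at $y$ determines the Taylor field
\[
 G_y(s)=\sum_{j=0}^{p-1}\frac1{j!}(\nabla^j\grad f)_y[s,\dots,s]
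 \qquad(s\in T_y\Man).
\]
Given a radius $\delta>0$, choose by any fixed rule a solution $(s,\lambda)$ of
\begin{equation}\label{eq:step}
 G_y(s)=-\lambda s,\qquad\norm s\le\delta,\qquad\lambda\ge0,\qquad
 \lambda=0\ \text{ unless }\ \norm s=\delta,
\end{equation}
and put $T_\delta(y)=\Exp_ys$. A solution exists. Indeed, let $\pi$ be the
radial projection of $T_y\Man$ onto the ball $\{\norm s\le\delta\}$. By
Brouwer's theorem, $s\mapsto\pi(s-G_y(s))$ has a fixed point in this ball, and
there $s-G_y(s)=(1+\lambda)s$ with $\lambda$ as required.

\begin{lemma}[Trust-region step]\label{lem:step}
Suppose that $\Ball(y,\delta)\subseteq X$. Then $u=T_\delta(y)$ and
$g=\grad f(u)$ satisfy
\[
 \inner g{\Log_uy}\ge\delta\norm g-L_p\delta^{p+1}.
\]
\end{lemma}

\begin{proof}
Let $\gamma(t)=\Exp_y(ts)$ and $V(t)=\PT_{\gamma(t)\to y}\grad f(\gamma(t))$.
As $\dot\gamma$ is parallel, $V^{(j)}(t)$ is the transport to $y$ of
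$(\nabla^j\grad f)[\dot\gamma,\dots,\dot\gamma]$. By \eqref{eq:smooth},
$V^{(p-1)}$ is $L_p\delta^p$-Lipschitz on $[0,1]$, so Taylor's formula gives
$\norm{V(1)-G_y(s)}\le L_p\delta^p/p!$. Transport to $u$ takes $-s$ to
$\Log_uy$. Hence
\begin{equation}\label{eq:residual}
 g=\lambda\Log_uy+e,\qquad\norm e\le\tfrac12L_p\delta^p .
\end{equation}
Since $\lambda\norm s^2=\lambda\delta^2$, we get
$\inner g{\Log_uy}\ge\lambda\delta^2-\delta\norm e
\ge\delta\norm g-2\delta\norm e$.
\end{proof}

\begin{lemma}[Descend or cut]\label{lem:dichotomy}
Let $x\in X$, $z\in K$, $0<\alpha\le1$ and $0<\eta\le R$. Put
$y=\gamma_{x,z}(\alpha)$ and $u=T_{\alpha\eta}(y)$. Then $y,u\in X$, and
\[
 \text{\rm(a)}\quad F(u)\le(1-\alpha)F(x)+L_p(\alpha\eta)^{p+1}
 \qquad\text{or}\qquad
 \text{\rm(b)}\quad d(x^\star,c_u)<d(z,c_u)-\eta .
\]
\end{lemma}

\begin{proof}
Convexity gives $d(y,x_0)\le2R-\alpha R$, so $\Ball(y,\alpha\eta)\subseteq X$.
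Let $g=\grad f(u)$ and
\[
 m(w)=f(u)+\norm g\bigl(d(w,c_u)-d(u,c_u)\bigr).
\]
This function is convex, with $m(u)=f(u)$ and $\grad m(u)=g$, also when $g=0$.
We have $m\le f$ on $X$, by \eqref{eq:h}, the inequality $a^2-b^2\ge2b(a-b)$,
and $\mu\,d(u,c_u)=\norm g$. If (b) fails, then
$m(z)\le m(x^\star)+\eta\norm g\le f(x^\star)+\eta\norm g$.
Lemma~\ref{lem:step} and the convexity of $m$ now give
\begin{align*}
 f(u)+\alpha\eta\norm g-L_p(\alpha\eta)^{p+1}
 \le m(y)&\le(1-\alpha)m(x)+\alpha m(z)\\
 &\le(1-\alpha)f(x)+\alpha f(x^\star)+\alpha\eta\norm g .
\end{align*}
The term $\alpha\eta\norm g$ cancels, and (a) remains.
\end{proof}

If $\eta\ge d(z,x^\star)$, the triangle inequality excludes (b). The case
$\alpha=1$ therefore says that
\begin{equation}\label{eq:local}
 F(T_r(z))\le L_pr^{p+1}
 \qquad\text{if }z\in K,\ \ 0<r\le R,\ \ d(z,x^\star)\le r .
\end{equation}

\paragraph{Epoch complexity.}
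An epoch repeats this step with constant parameters and moves either $x$ or
$z$.

\begin{algorithm}[H]
\caption{One epoch for $h$-convex optimization}
\label{alg:epoch}
\begin{algorithmic}
 \Require $x\in X$, $z\in K$, $\Delta>0$, $0<r\le R$, and
 $q=L_pr^{p+1}/\Delta>0$
 \State $N\gets\lceil(4q)^\theta\rceil$, \ $\alpha\gets1/N$, \
 $\eta\gets r/\sqrt N$
 \For{$k=1,\dots,3N$}
  \State $u\gets T_{\alpha\eta}(\gamma_{x,z}(\alpha))$
  \If{$f(u)\le f(x)-\alpha\Delta/4$}
   \State $x\gets u$ \Comment{descent}
  \Else
   \State move $z$ toward $c_u$ by $\min\{\eta,d(z,c_u)\}$, then set
   $z\gets\Pi_Kz$ \Comment{cut}
  \EndIf
 \EndFor
 \State \textbf{return} $x$
\end{algorithmic}
\end{algorithm}

\begin{proposition}[One epoch]\label{prop:epoch}
If $F(x)\le\Delta$ and $d(z,x^\star)\le r$ on input, then
Algorithm~\ref{alg:epoch} returns $x\in X$ with $F(x)\le\Delta/2$. It makes at
most $6N+1$ queries, all in $X$.
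\end{proposition}

\begin{proof}
The queries are at the input $x$, and at $\gamma_{x,z}(\alpha)$ and $u$ in each
iteration. They lie in $X$ by Lemma~\ref{lem:dichotomy} and induction. The
choice of $N$ gives
\[
 L_p(\alpha\eta)^{p+1}=\alpha\Delta\,qN^{-(3p+1)/2}\le\alpha\Delta/4 .
\]
Suppose that $F(x)>\Delta/2$ at the end, and hence throughout. Then there are
fewer than $2N$ descents, so there are more than $N$ cuts. Alternative (a)
implies $F(u)\le F(x)-\alpha\Delta/2+\alpha\Delta/4$, which triggers a descent.
Thus (b) holds at every cut. The move toward $c_u$ then has length $\eta$ and
is the projection onto the ball $\Ball(c_u,d(z,c_u)-\eta)$. This ball and $K$
both contain $x^\star$, so by \eqref{eq:proj} each cut lowers $d(z,x^\star)^2$
by at least $\eta^2=r^2/N$. That can happen at most $N$ times, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Enlarging $L_p$ if necessary, assume $Q_p\ge1$. We maintain $x\in X$ and a bound
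$\Delta\ge F(x)$, and stop once $\Delta\le\eps$. By \eqref{eq:local} we may
start with $x=T_R(x_0)$ and $\Delta=L_pR^{p+1}$. Given $(x,\Delta)$, put
\begin{equation}\label{eq:rq}
 r=\min\bigl\{R,\sqrt{2\Delta/\mu}\bigr\},\qquad q=L_pr^{p+1}/\Delta .
\end{equation}
Let $z=x_0$ if $r=R$, and $z=\Pi_Kx$ otherwise. Then $d(z,x^\star)\le r$ by
\eqref{eq:proj} and \eqref{eq:growth}. If $q>1/2$, run an epoch and halve
$\Delta$, at a cost of $O(q^\theta)$ queries. If $q\le1/2$, take the local step
$x\gets T_r(z)$, $\Delta\gets q\Delta$, which costs one query and is valid by
\eqref{eq:local}.

To count queries, put $t=2\Delta/(\mu R^2)$. It decreases from $2Q_p$, and
\[
 q=2Q_p\min\{t^{-1},\,t^{(p-1)/2}\}.
\]
When $q\le1/2$ we must have $t<1$, so a local step replaces $q$ by
$q^{(p+1)/2}\le q^{3/2}$. All later steps are therefore local, and $k+1$ of
them give $t\le2^{-(3/2)^k}$. This accounts for the doubly logarithmic term.
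Each epoch halves $t$. Summing separately over $t\ge1$ and $t<1$ gives
\begin{equation}\label{eq:sum}
 \sum_{\text{epochs}}q^\theta
 \le(2Q_p)^\theta\sum_{j\ge0}\bigl(2^{-j\theta}+2^{-j\theta(p-1)/2}\bigr)
 =O_p(Q_p^\theta),
\end{equation}
which is the first term.
\end{proof}

\subsection{Localization on hyperbolic space}
\label{sec:hyp}

Like Han, we first run the localization of \citet[Proposition~8]{CK2025}. We
verify it by the law of cosines.

\begin{proof}[Proof of Theorem~\ref{thm:hyp}]
Rescale so that $\kappa=1$. Suppose that $a=d(z,x^\star)\le r$ with
$4<r\le R$, and query at $z$. If $\grad f(z)=0$, then $z=x^\star$. Otherwise
let $\ell=d(z,c_z)>0$, and let $\phi$ be the angle at $z$ between $c_z$ and
$x^\star$. By \eqref{eq:h}, $d(x^\star,c_z)\le\ell$, so the hyperbolic law of
cosines gives
\[
 \sinh a\cos\phi\ge(\cosh a-1)\coth\ell\ge\cosh a-1 .
\]
Let $z^+$ be the point at distance $r/2$ along the ray from $z$ through $c_z$.
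Then
\[
 \cosh d(z^+,x^\star)=\cosh a\cosh\tfrac r2-\sinh a\sinh\tfrac r2\cos\phi
 \le e^{-r/2}\cosh r+\sinh\tfrac r2\le e^{r/2}.
\]
Hence $d(z^+,x^\star)\le r/2+\log2\le3r/4$. Starting from $x_0$, we reach a
point within $\overline R$ of $x^\star$ in $O(\log(1+\kappa R))$ queries. Apply
Theorem~\ref{thm:main} from that point with radius $\overline R$.
\end{proof}

\section{Geodesically convex optimization}
\label{sec:g}

Let $f\in\Fg$, with curvature in $[-\kappa^2,0]$. Lemma~\ref{lem:step} still
holds, because it uses only smoothness. The minorant $m$ is no longer
available, so we replace $z$ by a tangent vector at $x$ that estimates
$w_x=\Log_xx^\star$.

We use two standard comparison facts \citep{Petersen2016}. The map $\Log_x$ is
$1$-Lipschitz. The Hessian of $\frac12d(\cdot,a)^2$, which is the covariant
derivative of the field $x\mapsto-\Log_xa$, has eigenvalues between $1$ and
$\kappa\ell\coth(\kappa\ell)\le1+\kappa\ell$ on $\Ball(a,\ell)$. Integrating
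along the geodesic between $x,x'\in\Ball(a,\ell)$ gives
\begin{equation}\label{eq:compare}
 \norm{\Log_{x'}a-\PT_{x\to x'}\Log_xa-\Log_{x'}x}\le\kappa\ell\,d(x,x').
\end{equation}

\begin{proposition}[One $g$-convex epoch]\label{prop:g-epoch}
Let $x\in X$ and $F(x)\le\Delta$, and define $r,q$ by \eqref{eq:rq}. Then
$O_p(\zeta+\zeta^{(p+1)/(3p+1)}q^\theta)$ queries in $X$ suffice to find a
point of $X$ with $F\le\Delta/2$.
\end{proposition}

\begin{proof}
Put $\rho=3r$, $N=\lceil36\zeta+(4q(9\zeta)^{(p+1)/2})^\theta\rceil$,
$\alpha=1/N$ and $\eta=\rho\sqrt{\zeta\alpha}$. Then
\[
 \zeta\alpha\le\tfrac1{36},\qquad
 6\zeta\alpha\rho\le\eta\le\rho/6\le R/2,\qquad
 L_p(\alpha\eta)^{p+1}\le\alpha\Delta/4 .
\]
For any $x\in X$ with $F(x)\le\Delta$, we have $d(x,x^\star)\le\rho$ by
\eqref{eq:growth} and $X\subseteq\Ball(x^\star,3R)$. So $w_x$ lies in the known
closed convex set
\[
 C_x=\{v\in T_x\Man:\ \norm v\le\rho,\ \norm{v-\Log_xx_0}\le R\}.
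\]
Start with $v=\Pi_{C_x}(0)$ and repeat the following $103N$ times. Compute
\[
 y=\Exp_x(\alpha v),\quad u=T_{\alpha\eta}(y),\quad
 P=\PT_{y\to u}\PT_{x\to y},\quad\hat g=P^{-1}\grad f(u).
\]
If $\hat g=0$, return $u$, which is the minimizer. If
$f(u)\le f(x)-\alpha\Delta/6$, descend: $(x,v)\gets(u,\Pi_{C_u}(Pv))$.
Otherwise cut: $v\gets\Pi_{C_x}(v-\frac\eta2\hat g/\norm{\hat g})$. At the end,
return $x$.

\emph{The queries lie in $X$.} Let $b=d(x,x_0)\le2R$. Since $v\in C_x$, we have
$\inner v{\Log_xx_0}\ge b^2-Rb$. The Hessian bound on $\Ball(x_0,3R)$ gives
\[
 d(y,x_0)^2\le(1-2\alpha)b^2+2\alpha Rb+9\zeta\alpha^2R^2
 \le(4-2\alpha)R^2\le(2R-\alpha R/2)^2 .
\]
Hence $\Ball(y,\alpha\eta)\subseteq X$.

\emph{One step.} The broken geodesic through $x,y,u$ has length at most
$2\alpha\rho$ and lies in $\Ball(x^\star,3R)$. Apply \eqref{eq:compare} on both
segments with $a=x^\star$, and on the second segment with $a=x$. This gives
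\begin{equation}\label{eq:drift}
 \norm{w_u-Pw_x}\le2\zeta\alpha\rho,\qquad
 \norm{\Log_ux+\alpha Pv-\Log_uy}\le2\kappa\alpha^2\rho\eta
 \le\zeta\alpha^2\rho .
\end{equation}
So $\Log_ux+\alpha w_u$ is within $3\zeta\alpha^2\rho\le\alpha\eta/2$ of
$\Log_uy-\alpha P(v-w_x)$. By \eqref{eq:g} and Lemma~\ref{lem:step},
\begin{equation}\label{eq:g-step}
\begin{aligned}
 F(x)-(1+\alpha)F(u)&\ge\inner{\grad f(u)}{\Log_ux+\alpha w_u}\\
 &\ge\alpha\bigl(\tfrac\eta2\norm{\hat g}-\inner{\hat g}{v-w_x}\bigr)
 -\alpha\Delta/4 .
\end{aligned}
\end{equation}

\emph{Counting.} Suppose that all iterations are run and $F(x)>\Delta/2$
throughout. Let $E=\norm{v-w_x}^2$. Initially $E\le\rho^2$, and always
$\sqrt E\le2\rho$. There are fewer than $3N$ descents. By \eqref{eq:drift},
each raises $\sqrt E$ by at most $2\zeta\alpha\rho$, and so raises $E$ by at
most $8\zeta\alpha\rho^2$. At a cut, the left side of \eqref{eq:g-step} is less
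than $-\alpha\Delta/2+(1+\alpha)\alpha\Delta/6\le-\alpha\Delta/4$. Hence
$\inner{\hat g}{v-w_x}>\frac\eta2\norm{\hat g}$, and $E$ falls by at least
$\eta^2/4=\zeta\alpha\rho^2/4$. There are more than $100N$ cuts, so at the end
$E<\rho^2+24\zeta\rho^2-25\zeta\rho^2\le0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:g}]
We first check that \eqref{eq:local} remains true. Let $u=T_r(z)$ and use
\eqref{eq:residual}. If $\lambda>0$, then $d(u,z)=r\ge d(x^\star,z)$, so the
convexity of $d(\cdot,z)$ gives $\inner{\Log_uz}{w_u}\ge0$. In every case,
therefore, $F(u)\le-\inner{\grad f(u)}{w_u}\le2r\norm e\le L_pr^{p+1}$.

Now repeat the proof of Theorem~\ref{thm:main} with the epoch of
Proposition~\ref{prop:g-epoch}. Epochs occur only while
$(4Q_p)^{-2}<t\le2Q_p$, so there are $O(\log(2+Q_p))$ of them. Together with
\eqref{eq:sum}, this gives the bound. The cost of enlarging $Q_p$ to $1$ is
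absorbed by the term $\zeta\log(2+Q_p)$.
\end{proof}

\section{Discussion}

The proof shows where the exponent comes from. To finish in $O(N)$ steps, the
descents need a coupling weight $1/N$ and the cuts need a depth $r/\sqrt N$.
The trust-region radius is their product $rN^{-3/2}$. The Taylor errors of $N$
such steps add up to $N\cdot L_p(rN^{-3/2})^{p+1}=L_pr^{p+1}N^{-(3p+1)/2}$.

It also shows where curvature enters. Under $h$-convexity, the progress made by
cuts is stored in a point of the manifold, which descents leave alone. Under
$g$-convexity, it is stored in a tangent space, and each descent can lose some
of it in transport. For $Q_p\asymp_p(1+\kappa R)^p$ and fixed
$\eps/(\mu R^2)$, Theorem~\ref{thm:g} gives $O_p(\zeta\log(2\zeta))$ queries in
any dimension. Up to logarithms, this meets the lower bound
$\Omega_p(\kappa R/\log(2+\kappa R))$ of \citet[Theorem~3.6]{Han2026}, for which
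that paper leaves a matching upper bound open. We do not know whether the power
of $\zeta$ is optimal for larger $Q_p$. As in Han's model, we count only
queries and make no claim about the cost of solving \eqref{eq:step}.

\appendix
\section{Related work}
\label{app:related}

\paragraph{Euclidean higher-order acceleration.}
Updating the auxiliary point with the gradient at the end of the step is the
idea of \citet{MS2013}. \citet{CJJJLST2020} combine it with minimization over
balls and search for the coupling weight. \citet{KG2022} avoid a search by
prescribing the weights and amortizing an inner solver, and \citet{CHJJS2022}
avoid it by damping the momentum. \citet[Section~2]{Dorn2026} gives a compact
analysis of the damped method that also counts two kinds of step. It retains a
weight recursion, a damping factor and a joint energy function. Section~4 of
the same paper uses gap-halving phases at the displacement scale $N^{-3/2}$ for
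$p=3$, with an inner solver.

\paragraph{Descent versus cuts.}
A constant coupling weight within gap-halving epochs appears in
\citet{AO2017}. \citet{MBGM2026} balance descent against the movement forced by
deep cuts, using a segment search and a power-mean inequality for the gradient
norms. The cancellation in Lemma~\ref{lem:dichotomy} takes the place of both.
The existence argument for \eqref{eq:step} is the classical one for variational
inequalities \citep{HS1966}.

\paragraph{Hadamard manifolds.}
Our cut is a form of the projected subgradient step of \citet{LLN2024}, with a
ball in place of a horoball. The use of balls centered at $c_u$ to locate the
minimizer is from \citet{CK2025}. Section~\ref{sec:g} follows \citet{KY2022} and
\citet{MP2022} in keeping the momentum in a moving tangent space. Geometric
factors in first-order accelerated methods were reduced by \citet{MRCP2023}.

\end{document}
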